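# A SHARP THRESHOLD FOR THE EXISTENCE OF MAXIMUM LIKELIHOOD ESTIMATES IN POLYNOMIAL EXPONENTIAL FAMILIES OF LARGE DEGREE

Claude

*Autonomous unpublished manuscript*

Suppose the logarithm of a density on the unit sphere of $R^d$ is modeled by a polynomial of degree at most $m$, and the sample is uniform. For each fixed $m\ge m_0$, where $m_0$ is an absolute constant, and $d\to\infty$, the probability that the maximum likelihood estimate exists passes from 0 to 1 at sample size $d^{m-1}/[m!(1+E_m^2)]$. Here $E_m$ is the ground state energy of the spherical $m$-spin model. For even $m\ge m_0$ the same threshold holds for uniform samples in the ball, and it is the number of Gaussian points at which a nonnegative polynomial of degree $m$ can vanish. For $m\ge m_0$ it is also the rank up to which the nuclear norm identifies a positive combination of uniformly random symmetric rank-one tensors. The constant $m_0$ is not computed.

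*Key words and phrases.* Exponential families, existence of maximum likelihood estimates, spherical harmonics, nonnegative polynomials, spin glasses, tensor nuclear norm.

## 1. Introduction

Let $\mathcal X$ be the unit ball or the unit sphere $S$ of $R^d$, with uniform probability measure $\sigma$. Let $H$ be a linear space of polynomials of degree at most $m$ and mean zero. The canonical exponential family generated by $H$ consists of the densities

$$p(x\mid h)=\exp[h(x)-\Psi(h)],\qquad h\in H. \tag{1.1}$$

The problem is to find how large a sample $X_1,\dots,X_n$ must be for the maximum likelihood estimate (MLE) of $h$ to exist.

For Legendre polynomials on $[-1,1]$, Crain [11] showed that $n>[m/2]+1$ suffices almost surely. That argument, like its extension to Haar systems [12], uses the fact that a nonzero element of $H$ has few maximizers. This fails in several variables. The question there is at how many *random* points one polynomial can attain its maximum.

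Two bounds are classical. Take the ball, all polynomials of degree at most $m$, and $m\ge6$ even. A square can vanish at any set of fewer than $\binom{d+m/2}{d}$ points. By the Alexander–Hirschowitz theorem [1], no nonzero polynomial has double zeros at $\binom{d+m}{d}/(d+1)$ or more generic points. For fixed $m$ these bounds have orders $d^{m/2}$ and $d^{m-1}$. We locate the transition exactly, to first order in $d$, for each fixed large degree.

DEFINITION 1.1. For $v\ge0$ put

$$e(v)=\inf_{z>0}\Big(1+\frac vz\Big)\log(1+z),\qquad n^*=\frac{d^{m-1}}{m!\,(1+e(m))}. \tag{1.2}$$

A sequence $n=n(d)$ is *subcritical* if $\limsup n/n^*<1$, and *supercritical* if $\liminf n/n^*>1$.

The number $E_m=e(m)^{1/2}$ is the ground state energy of the spherical pure $m$-spin model; see [2] and [10, Proposition 3]. Write $\mathcal H_j$ for the spherical harmonics of degree $j$.

THEOREM 1.1. *There is an absolute constant $m_0$ with the following property. Fix $m\ge m_0$ and a set $J\subset\{1,\dots,m\}$ containing $m$. Let $H=\bigoplus_{j\in J}\mathcal H_j$, and let the $X_i$ be independent and uniform on $S$. As $d\to\infty$, the probability that the MLE exists tends to 0 if $n$ is subcritical and to 1 if $n$ is supercritical.*

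These are the rotation-invariant models of Beran [5]. The next theorem covers the ball, which for $d=1$ is Crain's interval.

THEOREM 1.2. *Fix an even $m\ge m_0$. Let the $X_i$ be independent, and either uniform on the unit ball $\mathcal X$ or standard Gaussian on $\mathcal X=R^d$. The probability that a nonzero polynomial of degree at most $m$ is nonnegative on $\mathcal X$ and vanishes at every $X_i$ tends to 1 if $n$ is subcritical and to 0 if $n$ is supercritical. In particular, $n^*$ is the threshold for existence of the MLE in the full family (1.1) of degree $m$ on the ball.*

COROLLARY 1.1. *Fix $m\ge m_0$ and let the $X_i$ be independent and uniform on $S$. For $c\in(0,\infty)^n$, minimize the total variation of a signed measure $\nu$ on $S$ subject to $\int x^{\otimes m}d\nu=\sum c_iX_i^{\otimes m}$, identifying $\delta_{-x}$ with $(-1)^m\delta_x$. With probability tending to one, $\sum c_i\delta_{X_i}$ is the unique minimizer for every $c$ if $n$ is subcritical, and for no $c$ if $n$ is supercritical.*

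The proof studies the polynomial of least norm having value 1 and gradient 0 at every observation. If $N=\dim H$ and $n=\gamma N/d$, this polynomial behaves away from the sample like a Gaussian field with maximum $E_m[\gamma/(1-\gamma)]^{1/2}$. When this number is below 1, a small correction gives a polynomial that is maximal at every observation. When it is above 1, we construct a positive measure which shows that no other polynomial can succeed.

REMARK 1.1. The proofs lose fixed powers of $d$ against errors of size $d^{-cm}$. They give no result for small degrees, in particular for $m=3,4$, where we expect the same formula. They also use the rotational symmetry of the sampling distribution.

REMARK 1.2. Sharp existence thresholds are known for logistic regression [8] and for some discrete families [6]. Related geometric transitions are those for randomly projected simplices [13] and for ellipsoid fitting [18]. Least-norm certificates come from sparse recovery [15], [7], and were applied to tensors in [17]. For random tensors of order three, Kivva and Potechin [16] proved that the nuclear norm is exact up to rank $d^{3/2}/\mathrm{polylog}\,d$. Lemma 3.7 below uses Lindeberg's replacement method, as in [9], and the calculation in Lemma 5.1 parallels Subag's second moment calculation [19]. The one result we quote from spin glass theory is the formula of Chen and Sen [10].

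## 2. The canonical exponential family

The following criterion is standard [3].

LEMMA 2.1. *Let $c_i>0$ and $\sum c_i=1$. The function $\sum c_ih(X_i)-\Psi(h)$ has a maximizer in $H$ iff no nonzero $h\in H$ attains its maximum at every $X_i$.*

PROOF. If such an $h$ exists, adding it strictly increases the function. Otherwise the slope along each ray with direction $h$ tends to $\sum c_ih(X_i)-\max h<0$. The upper level sets are then closed, convex and without rays, hence compact, as in [11]. ∎

We need two properties of $e$:

$$e(v)\le v,\qquad e(v')-e(v)\ge\log(v'/v)\quad(2\le v\le v'). \tag{2.1}$$

The first follows by letting $z\to0$. For $v>2$ the infimum in (1.2) is attained at a stationary point, where $z^{-1}\log(1+z)=(z+v)/[v(1+z)]\ge1/v$. This number is a supergradient of the concave function $e$ at $v$, which gives the second.

Until Section 6 we work in the setting of Theorem 1.1, so that $N=\dim H=(1+O(1/d))d^m/m!$. Existence is monotone in $n$, and $e(m)>3$ for large $m$. It therefore suffices to fix $0<\gamma\le1/4$, to put

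$$\varepsilon=d/N,\qquad n=\lfloor\gamma/\varepsilon\rfloor,\qquad \tau=\gamma/(1-\gamma),$$

and to treat the cases $\tau e(m)<1$ and $\tau e(m)>1$.

**Conventions.** Constants in $O(\cdot)$ and $\lesssim$ may depend on $m$, $\gamma$ and other fixed parameters. We write $A\preceq B$ if $A\le d^CB$ for all large $d$, where $C$ is *absolute*. In particular $C$ does not depend on $m$. Since $N\asymp d^m$, a quantity $\preceq N^{-c}$, with $c>0$ absolute, is smaller than any given absolute power of $1/d$ once $m$ is large. We use this a bounded number of times in choosing $m_0$.

An event holds *overwhelmingly* if it fails with probability $O(d^{-A})$ for every $A$, uniformly in its indices. Polynomially many such events hold simultaneously. If $\Omega$ holds overwhelmingly and $\mathcal G$ is a $\sigma$-field, then overwhelmingly $P(\Omega^c\mid\mathcal G)\le N^{-10}$.

For polynomials of bounded degree on $S$, the $L_p(\sigma)$ norms with $1\le p<\infty$ are equivalent, with constants free of $d$. This follows from hypercontractivity [4]. It extends to Hilbert-valued polynomials by taking the squared norm.

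DEFINITION 2.1. Let $\alpha>0$ solve $\sum_{j\in J}\dim\mathcal H_j/[1+\alpha^2j(j+d-2)]=N/d$. With $\nabla$ the spherical gradient, put

$$V_x^*h=h(x)x+\alpha\nabla h(x)\in R^d,\qquad \langle h,h'\rangle=\varepsilon^{-1}\int\langle V_x^*h,V_x^*h'\rangle\,d\sigma(x).$$

Let $|h|$ be the resulting norm, $V_x:R^d\to H$ the adjoint of $V_x^*$, and $Z_x=V_xx$.

Then $\alpha^2=1/m+O(1/d)$ and $\langle h,Z_x\rangle=h(x)$. On $\mathcal H_j$,

$$|h|^2=N\omega_j\int h^2d\sigma,\qquad \omega_j=[1+\alpha^2j(j+d-2)]/d=j/m+O(1/d).$$

Moreover,

$$\int V_xV_x^*\,d\sigma=\varepsilon I,\qquad \int Z_x\,d\sigma=0,\qquad V_x^*V_x=I. \tag{2.2}$$

For the last identity, note that $V_x^*V_x$ commutes with the orthogonal maps fixing $x$. It has trace $d$, and its eigenvalue at $x$ is 1 by the choice of $\alpha$. For fixed $y\in H$ and a uniform point $a$, equivalence of norms gives

$$(E|V_a^*y|^p)^{1/p}\lesssim\varepsilon^{1/2}|y|,\qquad\text{and overwhelmingly}\quad |V_a^*y|\preceq N^{-1/2}|y|. \tag{2.3}$$

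Call a self-adjoint operator $\Lambda$ on $H$ *invariant* if it commutes with $O(d)$. It then acts by a scalar $\lambda_j$ on each $\mathcal H_j$. With $\rho=\langle x,y\rangle$,

$$\langle Z_x,\Lambda Z_y\rangle=\sum_j\lambda_j\frac{\dim\mathcal H_j}{N\omega_j}P_j(\rho),$$

where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Its leading coefficient is $1+O(1/d)$, and its coefficient of $\rho^{j-2l}$ is $O(d^{-l})$. The matrix $V_x^*\Lambda V_y$ involves at most two derivatives of this kernel. Hence

$$\|V_x^*\Lambda V_y\|\preceq\|\Lambda\|\,\kappa(\rho),\qquad \kappa(\rho)=(|\rho|+d^{-1/2})^m, \tag{2.4}$$

$$V_x^*\Lambda V_y=\lambda_mK(x,y)+O\Big(\frac{|\lambda_m|}{d}+\frac1N\sum_{j<m}|\lambda_j|\dim\mathcal H_j\Big). \tag{2.5}$$

Matrix errors are in operator norm. Here $K(x,y)$ is the matrix obtained from the kernel $\rho^m$ with $\alpha^2=1/m$. It satisfies $K(x,x)=I$ and $\|K(x,y)\|\le1$.

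DEFINITION 2.2. $\mathcal U$ is the set of sums of at most $d$ vectors $\Lambda V_xw$, with $\Lambda$ invariant, $\|\Lambda\|\le2$, $x\in S$ and $|w|\le2$. Put $\|h\|_{\mathcal U}=\sup_{u\in\mathcal U}|\langle u,h\rangle|$.

Elements of $\mathcal U$ have norm $\preceq1$, and $\mathcal U$ has an $N^{-10}$-net of at most $\exp(d^3)$ points. We apply the following form of Freedman's inequality [14] to this net, or to pairs from it.

LEMMA 2.2. *Let $Y_j(u)$ be martingale differences indexed by a fixed set of at most $\exp(2d^3)$ elements $u$, and let $b>0$. Overwhelmingly, for all $u$ and $k$,*

$$\max_{j\le k}|Y_j(u)|\le b\ \text{ and }\ \sum_{j\le k}E_{j-1}Y_j(u)^2\le b^2\quad\text{imply}\quad\Big|\sum_{j\le k}Y_j(u)\Big|\le d^4b.$$

PROOF. Since $\exp(t)\le1+t+t^2$ for $t\le1$, the process $\exp\sum_j[\min(Y_j/b,1)-E_{j-1}Y_j^2/b^2]$ is a supermartingale. Apply the maximal inequality to it and to its analogue for $-Y_j$, and sum over $u$. ∎

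## 3. The interpolating polynomial

Write $V_i=V_{X_i}$, and $E_k$ for expectation given $X_1,\dots,X_k$. For a set $I$ of indices, let $Q_I$ be the orthogonal projection onto $\{h:V_i^*h=0,\ i\in I\}$. Let $T_I$ be the solution of least norm of

$$V_i^*h=X_i,\qquad i\in I, \tag{3.1}$$

with $T_I=0$ if there is none. These equations say that $h(X_i)=1$ and $\nabla h(X_i)=0$. Always $Q_IT_I=0$. We write $Q_k,T_k$ when $I=\{1,\dots,k\}$, and put $q_k=1-k\varepsilon\ge3/4$.

Adding a point $a$ replaces $Q$ by $Q-\Delta$, where $\Delta$ is a projection of rank at most $d$. If (3.1) is solvable and $M=V_a^*QV_a$ is invertible, then

$$\Delta=QV_aM^{-1}V_a^*Q,\qquad T\ \text{ becomes }\ T+QV_aM^{-1}(a-V_a^*T). \tag{3.2}$$

The formula for $\Delta$ needs only the invertibility of $M$.

LEMMA 3.1. *Let $a$ be uniform and independent of $X_1,\dots,X_k$. Let $B$ be invariant with $\|B\|\le1$. Overwhelmingly,*

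$$\|V_a^*(Q_kBQ_k-E\,Q_kBQ_k)V_a\|\preceq N^{-1/2},\qquad \|V_a^*Q_kV_a-q_kI\|\preceq N^{-1/2}.$$

PROOF. Put $R=Q_kBQ_k$ and $\|R\|_\circ^2=\int\|V_x^*RV_x\|_{HS}^2\,d\sigma$. By (2.3), $\|y\otimes y'\|_\circ\lesssim\varepsilon|y||y'|$. Deleting one observation changes $R$ by an operator of nuclear norm at most $2d$, and so by $\preceq1/N$ in $\|\cdot\|_\circ$. The Efron–Stein and bounded difference inequalities give $\|R-ER\|_\circ\preceq N^{-1/2}$ overwhelmingly. Equivalence of norms in the variable $a$ gives the first claim.

Let $b\preceq N^{-1/2}$ be this bound for $B=I$, and let $\eta_k=\|EQ_k-q_kI\|$. While $\eta_k\le1/10$, we have overwhelmingly $M^{-1}=q_k^{-1}I+O(\eta_k+b)$. Then (3.2) and (2.2) give

$$EQ_{k+1}=(1-\varepsilon/q_k)EQ_k+O(\varepsilon(\eta_k+b)).$$

Since $(1-\varepsilon/q_k)q_k=q_{k+1}$ and $\eta_0=0$, induction yields $\eta_k\lesssim b$. ∎

DEFINITION 3.1. Put $\bar T_I=T_I1\{\varepsilon|T_I|^2\le1\}$, and

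$$r_k=X_k-V_k^*\bar T_{k-1},\qquad \zeta_k=q_{k-1}^{-1}Q_{k-1}V_kr_k,\qquad W_k=\sum_{j\le k}\zeta_j,\qquad C_k=E_{k-1}(\zeta_k\otimes\zeta_k).$$

By (2.2) and $Q_{k-1}\bar T_{k-1}=0$, we have $E_{k-1}\zeta_k=0$. So $W_k$ is a martingale. Also $E_{k-1}|r_k|^2=1+\varepsilon|\bar T_{k-1}|^2$. All conditional moments of $|r_k|$ are bounded, and overwhelmingly $|r_k|\le d$. By (2.3),

$$(E_{k-1}|\langle u,\zeta_k\rangle|^p)^{1/p}\lesssim\varepsilon^{1/2}|u|,\qquad \|C_k\|\lesssim\varepsilon. \tag{3.3}$$

Let $M_k$ and $\Delta_k$ be the operators in (3.2) when $X_k$ is added to its predecessors. Let $\chi_k$ be the indicator that $M_k$ satisfies the second bound in Lemma 3.1, and put $\Delta_k'=\chi_k\Delta_k$.

LEMMA 3.2. *Overwhelmingly, for all $k\le n$, the first $k$ equations (3.1) are solvable and $|1+\varepsilon|T_k|^2-1/q_k|\preceq N^{-1/2}$. In particular $\bar T_k=T_k$.*

PROOF. Suppose all $\chi_k=1$ and all $|r_k|\le d$. Put $t_k=1+\varepsilon|T_k|^2$. While $t_{k-1}\le2$, (3.2) gives $t_k-t_{k-1}=\varepsilon\langle r_k,M_k^{-1}r_k\rangle$. Hence $q_kt_k-q_{k-1}t_{k-1}$ differs by $\preceq N^{-3/2}$ from $\varepsilon(|r_k|^2-E_{k-1}|r_k|^2)$. Lemma 2.2 gives $|q_kt_k-1|\preceq N^{-1/2}$. Since $1/q_k\le4/3$, the induction continues up to $n$. ∎

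The drift in $T_k-W_k$ can be removed without disturbing the interpolation.

LEMMA 3.3. *With probability tending to one, $|T_n-W_n|\preceq1$, and there is $T^\sharp\in H$ such that $V_i^*T^\sharp=X_i$ for all $i\le n$ and $\|T^\sharp-W_n\|_{\mathcal U}\preceq N^{-1/2}$.*

PROOF. Put $s_k=\chi_kQ_{k-1}V_k(M_k^{-1}-q_{k-1}^{-1}I)r_k$. Overwhelmingly $T_n-W_n=\sum s_k$. We have $|s_k|\preceq N^{-1/2}|r_k|$, and $E_{k-1}\langle u,s_k\rangle^2\preceq N^{-2}$ for unit $u$. Thus $|E_{k-1}s_k|\preceq1/N$, and the centered sum has second moment $\preceq1$. This proves the first claim.

Next, $0\le E_{k-1}\Delta'_k\le2\varepsilon I$. Starting from $U_0=0$, define

$$v_k=(I-E_{k-1}\Delta_k')^{-1}(U_{k-1}-E_{k-1}s_k),\qquad U_k=(I-\Delta_k')v_k.$$

The $v_k$ are predictable, and $|v_k|\preceq1$ by induction. Furthermore,

$$U_k-U_{k-1}+s_k=(s_k-E_{k-1}s_k)-(\Delta_k'-E_{k-1}\Delta_k')v_k .$$

These are martingale differences. By (2.3), their norms are overwhelmingly $\preceq N^{-1/2}$, and their conditional variances in each unit direction are $\preceq N^{-2}$. Lemma 2.2 gives $\|U_n+\sum s_k\|_{\mathcal U}\preceq N^{-1/2}$.

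When all $\chi_k=1$, induction shows that $v_k$ lies in the range of $Q_{k-1}$ and $U_k$ in the range of $Q_k$. Take $T^\sharp=T_n+U_n$. ∎

LEMMA 3.4. *With $a$ as in Lemma 3.1, overwhelmingly $\sup_{u\in\mathcal U}|V_a^*(Q_k-q_kI)u|\preceq N^{-1/2}$.*

PROOF. Condition on $a$, and let $v$ be one of the $d$ columns of $V_a$. We have

$$Q_j/q_j-Q_{j-1}/q_{j-1}=(\varepsilon Q_{j-1}/q_{j-1}-\Delta_j)/q_j .$$

Overwhelmingly $\Delta_j=\Delta_j'$ and $\|E_{j-1}\Delta_j'-\varepsilon Q_{j-1}/q_{j-1}\|\preceq N^{-3/2}$. Also

$$|\langle u,\Delta_j'v\rangle|\lesssim|V_j^*Q_{j-1}u|\,|V_j^*Q_{j-1}v|.$$

The right side has conditional second moment $\preceq N^{-2}$. Its second factor makes it overwhelmingly $\preceq N^{-1/2}$ for all $u\in\mathcal U$ at once. Sum over $j$ and use Lemma 2.2. ∎

By exchangeability, the following bounds hold overwhelmingly for all $i\le k\le n$ and $u\in\mathcal U$, with $I=\{1,\dots,k\}$:

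$$|V_i^*Q_{I\setminus i}u|\preceq|V_i^*u|+N^{-1/2},\qquad |\langle u,\zeta_i\rangle|\preceq|V_i^*u|+N^{-1/2}. \tag{3.4}$$

DEFINITION 3.2. Let $\delta=N^{-3/8}$. A vector $u$ is *quiet at time $k$* if $|V_i^*u|\le\delta$ for all $i\le k$. It is *active at time $k$* if in addition $|\langle u,\zeta_i\rangle|\le\delta$ for all $i\le k$. Put $\bar C_k=EC_k$, which is invariant.

LEMMA 3.5. *Overwhelmingly, for all $k\le n$ and all $u,v\in\mathcal U$ quiet at time $k-1$,*

$$|\langle u,(C_k-\bar C_k)v\rangle|\preceq\delta/N. \tag{3.5}$$

PROOF. Let $\Gamma(T)=N\int[V_x(x-V_x^*T)]^{\otimes2}d\sigma$. With $I=\{1,\dots,k-1\}$, we must show that

$$F=\langle Q_Iu,\Gamma(\bar T_I)Q_Iv\rangle$$

is within $\preceq\delta$ of its mean. By (2.3), when $\varepsilon|T|^2\le2$ and $y,y'$ are unit vectors, the quadratic function $\langle y,\Gamma(T)y'\rangle$ of $T$ has size $\preceq1$, gradient $\preceq N^{-1/2}$ and Hessian $\preceq N^{-1}$. In particular $|F|\preceq1$ always.

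Fix $i\in I$. Let $F',Q',T'$ denote $F,Q_I,\bar T_I$ computed without $X_i$. Put $B=\Gamma(T')$, and let $g$ be the gradient at $T'$ of $T\mapsto\langle Q'u,\Gamma(T)Q'v\rangle$. Write $t(y)=|V_i^*Q'y|$.

By Lemmas 3.1 and 3.2, there is an overwhelming event, not depending on $u,v$, on which (3.4) holds and (3.2) gives

$$Q_I=Q'-\Delta,\quad \bar T_I=T'+\xi,\quad |\Delta y|\lesssim t(y),\quad|\langle y,\xi\rangle|\preceq t(y)\quad\text{for all }y.$$

In particular $|\xi|\preceq1$. Expanding $F$ on this event, we obtain

$$\begin{aligned}|F-F'|\preceq{}& t(u)t(BQ'v)+t(v)t(BQ'u)+t(u)t(v)\\&+N^{-1/2}[t(u)+t(v)]+t(g)+N^{-1}.\end{aligned}$$

The vectors $u,v,BQ'u,BQ'v,N^{1/2}g$ have norm $\preceq1$ and do not depend on $X_i$. So the right side has $L_2$ norm $\preceq1/N$ as a function of $X_i$. By (3.4), it is also $\preceq|V_i^*u|+|V_i^*v|+N^{-1/2}$.

The Doob differences of $F$ are $Y_i=E_i(F-F')-E_{i-1}(F-F')$. Overwhelmingly, the exceptional event above has probability at most $N^{-10}$ under both conditionings. Thus, for all $u,v\in\mathcal U$ and all $i$,

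$$E_{i-1}Y_i^2\preceq N^{-2},\qquad |Y_i|\preceq|V_i^*u|+|V_i^*v|+N^{-1/2}.$$

Apply Lemma 2.2, with $b\preceq\delta$, to pairs from the net. A net point close to a quiet vector satisfies $|V_i^*u|\le2\delta$, which suffices. ∎

Let $\Omega_k$ be the event that (3.5), with its constant fixed, holds at times $1,\dots,k$. These events decrease, $\Omega_k$ is determined by $X_1,\dots,X_{k-1}$, and $\Omega_n$ holds overwhelmingly.

LEMMA 3.6. *Let $\tau_k/d$ be the eigenvalue of $\sum_{j\le k}\bar C_j$ on $\mathcal H_m$. Then $\tau_k\le\tau_n=\tau+o(1)$. The trace of this operator on the lower degrees is $O(n/d)$.*

PROOF. Lemmas 3.1 and 3.2 give

$$\operatorname{tr}\bar C_k=q_{k-1}^{-2}E\langle r_k,M_kr_k\rangle=q_{k-1}^{-2}+o(1).$$

The total trace is therefore $(\tau+o(1))/\varepsilon$.

Let $B$ be the projection onto the lower degrees. The positive invariant operator $E\,Q_{k-1}BQ_{k-1}$ has trace $O(N/d)$. By (2.5) and Lemma 3.1, overwhelmingly $\|V_k^*Q_{k-1}BQ_{k-1}V_k\|=O(1/d)$. Hence $E|B\zeta_k|^2=O(1/d)$, and both claims follow. ∎

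Let $g_1,\dots,g_n$ be independent centered Gaussian vectors in $H$ with covariances $\bar C_j$, independent of the sample.

LEMMA 3.7. *Fix $I\subset\{1,\dots,n\}$ and $k\le n$, and condition on $(X_i)_{i\in I}$. Let $(u_l)_{l\in\mathcal L}$ be a finite family in $\mathcal U$. For $\mathcal A\subset\mathcal L$ and $z\in R^{\mathcal L}$, let $\Phi(\mathcal A,z)\ge0$ increase with $\mathcal A$ and depend only on $(z_l)_{l\in\mathcal A}$. Both the family and $\Phi$ may depend on $(X_i)_{i\in I}$. Assume that the absolute values of all partial derivatives of $\Phi$ of orders 1, 2 and 3 have sum $\preceq\Phi$. If $\mathcal A_k$ indexes the vectors active at time $k$, then for large $d$,*

$$E\,1_{\Omega_k}\Phi\Big(\mathcal A_k,\big(\textstyle\sum_{j\le k,\,j\notin I}\langle u_l,\zeta_j\rangle\big)_l\Big)\le2E\,\Phi\Big(\mathcal L,\big(\sum_{j\le k,\,j\notin I}\langle u_l,g_j\rangle\big)_l\Big).$$

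PROOF. Let $\Phi_j$ be $\Phi$ averaged over the Gaussian summands with index greater than $j$. It has the same properties as $\Phi$. Let $z_j$ be the vector of martingale sums up to time $j$. At a step $j\in I$, the only change is that $\mathcal A_j$ may shrink.

For $j\notin I$, put $\bar\zeta_l=\langle u_l,\zeta_j\rangle1\{|\langle u_l,\zeta_j\rangle|\le\delta\}$. Then

$$\Phi_j(\mathcal A_j,z_j)\le\Phi_j(\mathcal A_{j-1},z_{j-1}+\bar\zeta).$$

By (3.3), truncation changes conditional first and second moments by $O(N^{-10})$. On $\Omega_j$, the second moments for indices in $\mathcal A_{j-1}$ are within $\preceq\delta/N$ of the Gaussian ones.

Expand to second order in $\bar\zeta$, and separately in the Gaussian increment. Since $\log\Phi_j$ has Lipschitz constant $\preceq1$ for the maximum norm, the first remainder is $\preceq\delta^3\Phi_j$. The second has expectation $\preceq N^{-3/2}\Phi_j$, because $\|g_j\|_{\mathcal U}$ is sub-Gaussian with scale $\preceq N^{-1/2}$.

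So on $\Omega_j$, the conditional mean of $\Phi_j(\mathcal A_j,z_j)$ is at most $(1+d^CN^{-9/8})\Phi_{j-1}(\mathcal A_{j-1},z_{j-1})$. There are at most $N$ steps, and the lemma follows. ∎

## 4. Nonexistence of the maximum likelihood estimate

In this section $H=\mathcal H_m$ and $\beta=[\tau e(m)]^{1/2}<1$.

We quote one consequence of [10, Theorem 1]. Let $\xi$ be a fixed polynomial with nonnegative coefficients and $\xi(0)=0$. A centered Gaussian field $G$ on $S$ with covariance $\xi(\langle x,y\rangle)/d$ satisfies, for every $z>0$,

$$\limsup_{d\to\infty}E\max G\le\big[(\xi(1)+\xi'(1)/z)\log(1+z)\big]^{1/2}. \tag{4.1}$$

To obtain this, take the order parameter in their functional to be a constant $y$, take $L=y(1+1/z)$, and minimize over $y$. The linear term of $\xi$ plays the role of their external field.

Call $I$ *regular* if the Gram matrix of $(X_i)_{i\in I}$ is within $O(d^{-1/20})$ of the identity and its off-diagonal entries are at most $d^{-2/5}$ in absolute value. With probability tending to one, every $I$ with $|I|\le3d^{4/5}$ is regular. This follows from the usual bound on extreme singular values [20] and a union bound over $\exp(O(d^{4/5}\log d))$ sets.

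For regular $I$ with $|I|\le2d^{4/5}$, put

$$u_x=Z_x-\sum_{i\in I}V_iV_i^*Z_x\in\mathcal U,\qquad A_I(x)=\sum_{i\in I}|\langle X_i,x\rangle|^m,\qquad G_I=\sum_{j\notin I}g_j .$$

A *band* is the set of $x\in S$ with a given projection $x_0$ onto the span of $(X_i)_{i\in I}$. The function $A_I$ is constant on each band.

LEMMA 4.1. *Uniformly over such $I$ and all bands, the expectation over $G_I$ of the maximum of $\langle u_x,G_I\rangle$ on the band is at most $\beta(1-A_I)+o(1)$.*

PROOF. Put $t=|x_0|^2$, $\rho_i=\langle X_i,x_0\rangle$ and $R=\sum\rho_i^{2m-2}$. It suffices to consider sequences along which $t$, $R$ and $A=A_I$ converge. Regularity gives $\sum\rho_i^2\le t+o(1)$. Hence the limits satisfy

$$R\le t^{m-1},\qquad A\le t^{m/2},\qquad A^2\le R.$$

Write points of the band as $x=x_0+(1-t)^{1/2}w$ and $y=x_0+(1-t)^{1/2}w'$, and let $s=\langle w,w'\rangle$. We have

$$V_i^*Z_x=P_m(\rho_i)X_i+\alpha P_m'(\rho_i)(x-\rho_iX_i).$$

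Also $\|V_i^*V_j\|\preceq N^{-2/5}$ for distinct $i,j\in I$, by (2.4). Since $|I|=o(d)$, it follows that $\langle u_x,u_y\rangle=\text{const}+\xi(s)+o(1)$, where

$$\xi(s)=(t+(1-t)s)^m-t^m-mR(1-t)s.$$

The coefficients of $\xi$ are nonnegative. The inner product $\langle u_x,u_y\rangle$ is itself a polynomial in $s$ of degree at most $m$, so its derivative converges too. Therefore

$$|u_x-u_y|^2\le2[\xi(1)-\xi(s)]+o(1)(1-s).$$

Put $v=m(1-t)$. Then $\xi'(1)=v(1-R)$. Also $\xi(1)=1-t^m-vR\le1-R$, because $R\le t^{m-1}$ and $1-v\le t$. The Sudakov–Fernique inequality, Lemma 3.6 and (4.1) now bound the limiting expected maximum by

$$[\tau(1-R)e(v)]^{1/2}\le[\tau(1-A^2)e(v)]^{1/2}.$$

If $v=0$ we are done. Otherwise it remains to check that

$$e(m)-e(v)\ge\frac{2A}{1-A}\,e(v). \tag{4.2}$$

As $A\le t^{m/2}\le\exp(-v/2)$, the right side is at most $2v/(\exp(v/2)-1)\le4$. If $v\le m\exp(-4)$ and $m$ is large, the left side is at least 4 by (2.1).

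In the remaining case $t\le1-\exp(-4)$. The left side of (4.2) is then at least $-\log(1-t)\ge t$. The right side is at most $4mt^{m/2}$, which is at most $t$ for large $m$. ∎

THEOREM 4.1. *If $m\ge m_0$ and $\tau e(m)<1$, then with probability tending to one there is $T^\sharp\in\mathcal H_m$ such that $T^\sharp(X_i)=1$ for all $i$ and $|T^\sharp(x)|<1$ for all $x\notin\{\pm X_i\}$.*

PROOF. Take $T^\sharp$ from Lemma 3.3.

For a regular $I$ with $|I|\le2d^{4/5}$, choose an $N^{-10}$-net $\mathcal L_I$ of $S$ depending only on $(X_i)_{i\in I}$. We may take it to have $\exp(O(d\log d))$ points, lying in $\exp(O(d^{4/5}\log d))$ bands. With $s=d^{9/10}$, let

$$\Phi(\mathcal A,z)=\Big(\sum_{x\in\mathcal A}\exp\{d^2[z_x-\beta(1-A_I(x))]\}\Big)^{s/d^2}.$$

This satisfies the hypotheses of Lemma 3.7. The maximum of $\langle u_x,G_I\rangle$ on a band has Gaussian concentration with variance $O(1/d)$. By Lemma 4.1, the Gaussian expectation of $\Phi(\mathcal L_I,\cdot)$ is therefore at most $\exp(o(s))$.

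Apply Lemma 3.7 and Markov's inequality to the families $(u_x)$ and $(-u_x)$. There are only $\exp(o(s))$ sets $I$. So with probability tending to one,

$$\Big|\sum_{j\notin I}\langle u_x,\zeta_j\rangle\Big|\le\beta(1-A_I(x))+o(1) \tag{4.3}$$

for all such $I$ and all $x\in\mathcal L_I$ with $u_x$ active at time $n$.

Given any $x\in S$, take $I=\{i:|\langle X_i,x\rangle|>d^{-2/5}\}$. Regularity forces $|I|\le2d^{4/5}$. By (2.4), $|V_j^*u_x|\preceq N^{-2/5}$ for every $j$; for $j\in I$ the term $V_j^*Z_x$ cancels exactly. By (3.4), also $|\langle u_x,\zeta_j\rangle|\preceq N^{-2/5}$. The same bounds hold at the nearest point of $\mathcal L_I$, which is therefore active. Thus (4.3) holds at $x$, and the terms with $j\in I$ may be restored at cost $o(1)$.

The interpolation conditions give

$$T^\sharp(x)=\langle T^\sharp,u_x\rangle+\sum_{i\in I}P_m(\langle X_i,x\rangle).$$

Put $\rho(x)=\max_i|\langle X_i,x\rangle|$, so that $A_I(x)\le\rho(x)+o(1)$. Lemma 3.3 and (4.3) yield, uniformly in $x$,

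$$|T^\sharp(x)|\le A_I(x)+\beta(1-A_I(x))+o(1)\le1-(1-\beta)(1-\rho(x))+o(1). \tag{4.4}$$

Fix $0<\theta_0<(1-\beta)/(2m^3)$. By (4.4), $|T^\sharp|<1$ outside the caps of radius $\theta_0$ about the points $\pm X_i$.

On a great circle through $X_i$, $T^\sharp$ is a trigonometric polynomial $\varphi(\theta)$ of degree at most $m$. It has $\varphi(0)=1$, $\varphi'(0)=0$ and $|\varphi|\le2$. Bernstein's inequality gives $|\varphi''|\le2m^2$ and $|\varphi'''|\le2m^3$. At angle $\theta_0$ we have $\rho(x)=\cos\theta_0$, so (4.4) gives $\varphi(\theta_0)\le1-(1-\beta)\theta_0^2/3$. Two uses of Taylor's formula now show that, for $0<|\theta|\le\theta_0$,

$$0<\varphi(\theta)\le1-\tfrac13\theta^2\,[1-\beta-2m^3\theta_0]<1.$$

The caps about $-X_i$ are covered by parity. ∎

With Lemma 2.1, this proves the subcritical half of Theorem 1.1 for every $J$.

## 5. Existence of the maximum likelihood estimate

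We return to general $J$ and assume $\tau e(m)>1$. Fix $\lambda,\eta>0$ such that

$$\lambda\tau>1,\qquad \lambda^2(\tau+\eta)<e(m). \tag{5.1}$$

Let $\Lambda$ be the invariant operator with eigenvalues $\omega_j$. Then

$$\int(\Lambda h)(x)Z_x\,d\sigma=h/N. \tag{5.2}$$

Put $G_k=\sum_{j\le k}g_j$. By (2.5) and Lemma 3.6,

$$\operatorname{Cov}(V_x^*\Lambda G_k,\,V_y^*\Lambda G_k)=\tau_kK(x,y)/d+O(d^{-2}). \tag{5.3}$$

DEFINITION 5.1. Let $Y_x$ be the sum of $V_x^*\Lambda G_n$ and an independent $N(0,\eta I/d)$ vector. Its covariance has $x$ as an eigenvector, with eigenvalue $s/d$, say, where $s=\tau_n+\eta+O(1/d)$. Let $f_{k,x}(z)$ be the conditional density of $Y_x$ at $\lambda sx$ given $V_x^*\Lambda G_k=z$, divided by its unconditional density at that point.

The Gaussian density formula defines $f_{k,x}(z)$ for every $z\in R^d$. It gives

$$f_{k-1,x}(z)=Ef_{k,x}(z+V_x^*\Lambda g_k),\qquad f_{0,x}(0)=1,\qquad\nabla f_{0,x}(0)=\lambda d\,x. \tag{5.4}$$

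Also $f_{k,x}(z)\le\exp(Cd-cd|z|^2)$ for constants $C,c>0$ free of $d$. Its derivatives of orders at most 4 are $\preceq(1+|z|)^4f_{k,x}$. Considering $|z|\le d$ and $|z|>d$ separately, we see that they are $\preceq1+f_{k,x}$.

LEMMA 5.1. *Let $\Xi_k(x,y)=E\,f_{k,x}(V_x^*\Lambda G_k)f_{k,y}(V_y^*\Lambda G_k)$. For $j=0,1,2,3$,*

$$\iint\Xi_k(x,y)\,\kappa(\langle x,y\rangle)^j\,d\sigma\,d\sigma\preceq N^{-j/2}.$$

PROOF. Take versions of $Y_x$ and $Y_y$ that share $G_k$ and are otherwise independent. Then $\Xi_k$ is their joint density at $(\lambda sx,\lambda sy)$ divided by the product of the marginal densities. By (5.3), their covariance is $(\tau_n+\eta)/d$ times

$$\begin{pmatrix}I&\theta K\\ \theta K^*&I\end{pmatrix}+O(1/d),\qquad\theta=\frac{\tau_k}{\tau_n+\eta}.$$

Since $\theta$ is bounded away from 1, the error $O(1/d)$ changes $\Xi_k$ by a bounded factor only.

Let $\rho=\langle x,y\rangle$ and $t=1-\rho^2$. On the orthogonal complement of $x$ and $y$, $K=\rho^{m-1}I$. In their plane, use the bases $(x,(y-\rho x)/\sqrt t)$ and $(y,(x-\rho y)/\sqrt t)$. There $K$ is

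$$K_2=\begin{pmatrix}\rho^m&\sqrt{mt}\,\rho^{m-1}\\ \sqrt{mt}\,\rho^{m-1}&(m-1)t\rho^{m-2}-\rho^m\end{pmatrix}.$$

Put $w=\theta\rho^{m-2}$, $B=1-w^2\rho^2$ and $u^2=\lambda^2(\tau_n+\eta)$. Then

$$\Xi_k\lesssim B^{-d/2}\exp(du^2g),\qquad g=1-[(I+\theta K_2)^{-1}]_{11}=\frac{\rho^2w(1-w)}{B+(m-1)tw}.$$

The last denominator is the positive determinant of $I+\theta K_2$.

Define $z$ by $1+z=B/t$. Then $z=\rho^2(1-w^2)/t\ge\rho^2$. We claim that

$$2g\le\frac z{z+m}=\frac{\rho^2(1-w^2)}{B+(m-1)t}. \tag{5.5}$$

This is clear if $w\le0$. If $w>0$, it reduces to $B\ge(m-1)tw$. That follows from the inequality of arithmetic and geometric means:

$$B/t\ge\sum_{i=0}^{m-2}\rho^{2i}\ge(m-1)|\rho|^{m-2}\ge(m-1)w.$$

By (5.5) and the definition (1.2), $2e(m)g\le\log(1+z)$. By (5.1), $u^2/e(m)$ is bounded away from 1 for large $d$. The density of $\rho$ is $\lesssim\sqrt d\,t^{(d-3)/2}$, and $B$ is bounded away from zero. So the product of this density with $\Xi_k$ is

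$$\lesssim\sqrt d\,(1+z)^{-cd}\le\sqrt d\,(1+\rho^2)^{-cd}$$

for some $c>0$. Integrating against $\kappa^j$ gives $O(d^{-mj/2})$. ∎

THEOREM 5.1. *If $m\ge m_0$ and (5.1) holds, there is a random function $L\ge0$ on $S$ such that, in probability,*

$$\int L\,d\sigma\to1,\qquad N^{1/2}\Big|\int L(x)Z_x\,d\sigma-\lambda\varepsilon W_n\Big|\to0 .$$

PROOF. Let $1_k(x)$ indicate that all $d$ columns of $\Lambda V_x$ are active at time $k$. Put

$$z_k(x)=V_x^*\Lambda W_k,\qquad L_k(x)=1_k(x)f_{k,x}(z_k(x)),\qquad F_k(x)=1_k(x)+L_k(x).$$

We shall take $L=L_n$.

Apply Lemma 3.7 with $I$ empty to the $2d$ columns at $x$ and $y$. Take $\Phi=(1+f_{k,x})(1+f_{k,y})$ when all are active, and $\Phi=0$ otherwise. This gives $E1_{\Omega_k}F_k(x)F_k(y)\le2(3+\Xi_k)$. By Lemma 5.1, and its case $\Xi_0=1$,

$$E\,1_{\Omega_k}\iint F_k(x)F_k(y)\kappa^j\,d\sigma\,d\sigma\preceq N^{-j/2},\qquad 0\le j\le3. \tag{5.6}$$

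Let $\varphi_k$ stand for $f_{k,x}$ or one of its first partial derivatives. Define $D_k$ and $R_k$ by

$$\begin{aligned}D_k(x)&=1_k(x)\varphi_k(z_k)-1_{k-1}(x)\varphi_{k-1}(z_{k-1})\\&=1_{k-1}(x)\langle\nabla\varphi_{k-1}(z_{k-1}),V_x^*\Lambda\zeta_k\rangle+R_k(x).\end{aligned}$$

By (2.3) and (3.3), the conditional probability that $x$ becomes inactive at step $k$ is $O(d^{-A})$ for every $A$. If $x$ stays active, $1+f_{k,x}$ changes by a bounded factor along the step.

Expand both $\varphi_k(z_k)$ and the Gaussian average in (5.4) to second order. Third moments are $\preceq N^{-3/2}$, and on $\Omega_k$ second moments agree up to $\preceq\delta/N$. Hence, on $\Omega_k$,

$$|E_{k-1}D_k(x)|=|E_{k-1}R_k(x)|\preceq\frac{\delta}{N}F_{k-1}(x),\qquad (E_{k-1}R_k(x)^2)^{1/2}\preceq\frac1NF_{k-1}(x). \tag{5.7}$$

Combining this with (3.3), (3.5) and (2.4), we get, for any choices of $\varphi$ at $x$ and $y$,

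$$|E_{k-1}D_k(x)D_k(y)|\preceq\frac{\kappa+\delta}{N}F_{k-1}(x)F_{k-1}(y). \tag{5.8}$$

Let $\Theta(x)$ be a deterministic Hilbert-valued function with $|\langle\Theta(x),\Theta(y)\rangle|\preceq\kappa^j$, where $j\le2$. Split $\sum_{l\le k}1_{\Omega_l}\int D_l\Theta\,d\sigma$ into its conditional means and its martingale part. By (5.6) and (5.7), the first part has second moment $\preceq\delta^2N^{-j/2}$. By (5.6) and (5.8), the second has second moment $\preceq\delta N^{-j/2}$.

With $\Theta=1$, this gives $E1_{\Omega_n}(\int L_n\,d\sigma-1)^2\preceq\delta$, which is the first assertion.

Next define operators on $H$ by

$$O_kh=\int1_k(x)\langle\nabla f_{k,x}(z_k(x)),V_x^*\Lambda h\rangle Z_x\,d\sigma .$$

By (5.2) and (5.4), $O_0=\lambda\varepsilon I$. For each column $v_x$ of $\Lambda V_x$, the function $\Theta(x)=Z_x\otimes v_x$ satisfies the condition above with $j=2$, by (2.4). Therefore

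$$E\,1_{\Omega_k}\|O_k-O_0\|_{HS}^2\preceq\delta/N. \tag{5.9}$$

Finally take $\varphi_k=f_{k,x}$. On $\Omega_n$,

$$\int L_nZ_x\,d\sigma-\lambda\varepsilon W_n=\sum_k1_{\Omega_k}(O_{k-1}-O_0)\zeta_k+\sum_k1_{\Omega_k}\int R_kZ_x\,d\sigma .$$

The first sum is a martingale. By (3.3) and (5.9), its second moment is $\preceq\delta/N=N^{-11/8}$.

For the second sum, use (5.7) and (5.6) with $j=1$. Its conditional means contribute second moment $\preceq\delta^2N^{-1/2}=N^{-5/4}$. Its martingale part contributes $\preceq N^{-3/2}$. All three bounds are $o(1/N)$, and the theorem follows. ∎

COROLLARY 5.1. *Under the same assumptions there is $c>0$ such that, with probability tending to one, every $h\in H$ with $h\le1$ on $S$ satisfies $\varepsilon\langle h,T_n\rangle\le\tau-c$.*

PROOF. The polynomial $1-h$ is nonnegative with mean 1. By equivalence of norms, $|h|\lesssim N^{1/2}$. Theorem 5.1 and Lemma 3.3 give, uniformly in $h$,

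$$\lambda\varepsilon\langle h,T_n\rangle=\int hL\,d\sigma+o(1)\le\int L\,d\sigma+o(1)=1+o(1).$$

Now use $1/\lambda<\tau$. ∎

PROOF OF THEOREM 1.1. Only the supercritical half remains. Suppose the MLE does not exist. By Lemma 2.1, some nonzero $h\in H$ is maximal at every $X_i$. Since $h$ has mean zero, we may scale it to have maximum 1. It then solves (3.1), so $h-T_n$ lies in the range of $Q_n$. By Lemma 3.2,

$$\varepsilon\langle h,T_n\rangle=\varepsilon|T_n|^2=\tau+o(1).$$

By Corollary 5.1, this has probability tending to zero. ∎

## 6. The ball, Gaussian samples and tensors

PROOF OF THEOREM 1.2. Write $X_i=R_i\theta_i$. The directions $\theta_i$ are uniform on $S$ and independent of the radii $R_i$. We apply the preceding sections to the directions.

In the subcritical case, extend $T^\sharp$ from Theorem 4.1 to a homogeneous polynomial. Since $m$ is even, $|x|^m-T^\sharp(x)$ is a nonzero nonnegative polynomial, and it vanishes at every $X_i$.

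In the supercritical case take $J=\{1,\dots,m\}$. Overwhelmingly $T_n=\sum V_iw_i$ with unique coefficients $w_i$. Adding the $i$th point last in (3.2) shows that

$$w_i=(V_i^*Q'V_i)^{-1}(\theta_i-V_i^*T'),$$

where $Q',T'$ are computed without that point. Lemmas 3.1 and 3.2 and (2.2) give $\sum|w_i|^2=O_P(n)$.

For both sampling distributions, the coefficient of variation of $1/R$ tends to zero. After standardization, $1/R$ converges with all moments to an exponential or a normal law. So the $L_1$ and $L_2$ norms of polynomials of degree at most $m$ in $1/R$ are uniformly equivalent. Let $1,\psi_1(R),\dots,\psi_m(R)$ be the orthonormal polynomials in $1/R$.

Suppose $p\ne0$ has degree at most $m$, is nonnegative on $\mathcal X$, and vanishes at every $X_i$. Normalize $R^{-m}p(R\theta)$ to have mean 1. Its $L_2$ norm is then $O(1)$, by equivalence of norms first in $\theta$ and then in $1/R$. Its component in $\mathcal H_m$ does not depend on $R$, and its component in $\mathcal H_{m-1}$ is proportional to $1/R$. Hence

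$$R^{-m}p(R\theta)=1-h(\theta)+\sum_{j=0}^{m-1}\sum_{k=1}^m\psi_k(R)h_{jk}(\theta), \tag{6.1}$$

where $h\in H$ and $h_{jk}\in\mathcal H_j$. Uniformly in $p$, we have $\|h_{jk}\|_2=O(1)$ and $\|h_{m-1,k}\|_2=o(1)$. Averaging (6.1) over $R$ shows that $h\le1$.

Let $B_{ij}$ be the map $y\mapsto y(\theta_i)\theta_i+\alpha\nabla y(\theta_i)$ on $\mathcal H_j$, with the $L_2(\sigma)$ norm. By the addition formula, $\|B_{ij}\|^2\lesssim\dim\mathcal H_j$. The value and the angular gradient of (6.1) vanish at each $X_i$. Therefore

$$V_i^*h=\theta_i+\sum_{j,k}\psi_k(R_i)B_{ij}h_{jk},$$

and pairing with the $w_i$ gives

$$\langle h,T_n\rangle=|T_n|^2+\sum_{j,k}\Big\langle h_{jk},\sum_i\psi_k(R_i)B_{ij}^*w_i\Big\rangle_{L_2}.$$

Given the directions, the inner sum has independent centered terms. Its norm is therefore $O_P((n\dim\mathcal H_j)^{1/2})$. This is $O_P(n)$ for $j=m-1$ and $o_P(n)$ for $j<m-1$. Thus $\varepsilon\langle h,T_n\rangle=\tau+o_P(1)$, uniformly in $p$. By Corollary 5.1, such a $p$ exists with probability tending to zero. The statement about the MLE follows from Lemma 2.1. ∎

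PROOF OF COROLLARY 1.1. In the subcritical case, take $T^\sharp$ from Theorem 4.1. It is the restriction of a form of degree $m$, so every feasible $\nu$ satisfies

$$\sum c_i=\int T^\sharp d\nu\le|\nu|(S).$$

Equality forces $\nu$ to be supported on the points $\pm X_i$. The tensors $X_i^{\otimes m}$ are almost surely linearly independent, so $\nu=\sum c_i\delta_{X_i}$ under the stated identification.

In the supercritical case, apply Theorem 1.1 with $J=\{1,\dots,m\}$, and then Lemma 2.1 with weights proportional to $c$. The likelihood equations provide a positive density with the same mass and the same moments of order $m$ as $\sum c_i\delta_{X_i}$. This is a different feasible measure with the same total variation. ∎

## REFERENCES

[1] Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* **4** 201–222.

[2] Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* **66** 165–201.

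[3] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, Chichester.

[4] Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Nat. Acad. Sci. U.S.A.* **89** 4816–4819.

[5] Beran, R. (1979). Exponential models for directional data. *Ann. Statist.* **7** 1162–1178.

[6] Bogdan, K., Bosy, M. and Skalski, T. (2019). Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.

[7] Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

[8] Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48** 27–42.

[9] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

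[10] Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* **350** 129–173.

[11] Crain, B. R. (1974). Estimation of distributions using orthogonal expansions. *Ann. Statist.* **2** 454–463.

[12] Crain, B. R. (1976). Exponential models, maximum likelihood estimation, and the Haar condition. *J. Amer. Statist. Assoc.* **71** 737–740.

[13] Donoho, D. L. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *Proc. Nat. Acad. Sci. U.S.A.* **102** 9452–9457.

[14] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[15] Fuchs, J.-J. (2004). On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* **50** 1341–1344.

[16] Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.

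[17] Li, Q., Prater, A., Shen, L. and Tang, G. (2016). A super-resolution framework for tensor decomposition. arXiv:1602.08614.

[18] Misiakiewicz, T. and Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

[19] Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* **45** 3385–3450.

[20] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge Univ. Press.
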